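# A Tight (2+ε)-Approximation for Fixed-Radius Contagion Defense on Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender protects nodes under a hard budget, and an attacker then destroys the unprotected value within $k$ hops of a chosen target. On general graphs, the optimal worst-case loss $W_{\rm opt}$ has no constant-factor approximation unless P = NP. We determine what is possible when the network excludes a minor. For fixed $h$, $k$ and $\varepsilon>0$, we give a deterministic polynomial-time algorithm for $K_h$-minor-free networks with arbitrary node values and defending requirements. It never exceeds the budget, and its loss is at most $(1+\varepsilon)W_{\rm opt}+\min\{\alpha_{\max},W_{\rm opt}\}$, where $\alpha_{\max}$ is the largest node value. The ratio $2+\varepsilon$ is tight, since every ratio below 2 is NP-hard on planar networks. When $k$ is part of the input, the same guarantee holds in quasi-polynomial time. For each fixed $k\ge1$, assuming P ≠ NP, the approximation threshold of every minor-closed class is 1, 2 or infinite. For unknown, bounded, i.i.d. values, a learner using our algorithm meets the same bound in expected average loss, up to a vanishing term.

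## 1 Introduction

An attack on one node of an infrastructure network often damages the nodes around it. Security games with contagion model this by charging the defender for all unprotected value within $k$ hops of the target (Bai et al., 2021; 2023). The basic computational question is how close to the optimal loss an efficient defender can come with the resources it has.

Work on these games has addressed relaxations of this question. Bai et al. (2021) obtain loss $W_{\rm opt}/(1-\epsilon)$ by spending $1/\epsilon$ times the budget. Anonymous (2027) respects the budget and approximates a submodular surrogate within $1-1/e$, also when values must be learned. As that paper points out, its ratio does not transfer to the loss, and its online loss bound contains a residual that need not vanish.

On arbitrary graphs a constant ratio is out of reach. Physical networks, however, are often planar or nearly so. The factor-2 hardness proof of Bai et al. (2021) still applies to planar networks. We show that this lower bound is the right answer there, and under every other excluded minor whose class contains the planar graphs.

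The main obstacle is the budget. Decomposition methods for planar graphs lose a small fraction of the objective, which here means overspending slightly. To undo even a slight overspend, the defender may have to abandon many nodes in one attack region.

### 1.1 Our Results

**Offline Results.** Let the network be $K_h$-minor-free, directed or undirected, with arbitrary values and requirements. Theorem 3.8 computes a defense $S$ within budget such that

$$L(S;\boldsymbol\alpha)\le(1+\varepsilon)W_{\rm opt}+\min\{\alpha_{\max},W_{\rm opt}\}\le(2+\varepsilon)W_{\rm opt}. \tag{1}$$

For fixed $h$ and $\varepsilon$, the running time is polynomial for each fixed $k$ and quasi-polynomial when $k$ is part of the input. Within the same time bounds, loss $(1+\varepsilon)W_{\rm opt}$ is achievable with $1+\varepsilon$ times the budget. For unrestricted $k$, we also give a polynomial-time approximation within budget whose ratio depends only on $h$. Theorem 3.10 then determines the approximation threshold of every minor-closed class, for each fixed $k\ge1$ and assuming P ≠ NP.

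**Online Results.** In the stochastic model of Anonymous (2027), on the same networks, lower confidence bounds achieve (1) in expected average loss with an additional $O(\sqrt{\log T/T})$ term for a fixed instance (Theorem 5.1). Unless NP = RP, no polynomial-time learner achieves a factor below 2 on planar networks at a polynomial rate.

**Techniques.** Let $\Delta$ be the total requirement that the linear relaxation leaves undefended among the nodes an optimal solution defends. The algorithm never learns $\Delta$, but this quantity controls two things. First, rounding the relaxation gives a set within weighted distance $4\Delta$ of the optimum. We design a dynamic program whose overspend is an arbitrarily small fraction of that distance. Second, if the program does overspend, we can save $\Omega(\Delta)$ by abandoning a sparse set of further nodes, at a cost of $\varepsilon W_{\rm opt}$ plus one node per region. The saving covers the overspend, whatever $\Delta$ is.

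### 1.2 Related Work

With unit requirements, the problem is a case of min-max item selection. That problem admits an $O(\log n/\log\log n)$ approximation (Doerr, 2013) and no constant one unless P = NP (Kasperski et al., 2013). The form of (1), with no violation of the budget and one extra item of load, recalls the scheduling theorem of Shmoys & Tardos (1993).

A second line studies packing and covering by balls. The method of Baker (1994) gives approximation schemes for bounded radius, and Dvořák (2018; 2020) extends it through thin overlays and the Baker game. For unbounded radius in planar graphs, Pilipczuk et al. (2018) give quasi-polynomial schemes for weighted independence and domination. They follow the geometric methods of Adamaszek & Wiese (2013) and Mustafa et al. (2015). Browne & Chang (2026) give a constant ratio for weighted planar domination, and Bousquet et al. (2021) relate packing and covering numbers in minor-free graphs. These results approximate the size or weight of the chosen set, which in our problem is a hard constraint. Errors proportional to a symmetric difference also arise in unweighted local search (Mustafa & Ray, 2010; Chan & Har-Peled, 2012).

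Our decomposition and rounding lemmas adapt known methods, which we credit where they are used. The main new step is the argument that restores the budget exactly.

## 2 Problem formulation

Let $G=(V,E)$ have $n\ge2$ nodes. For a directed graph, distances follow edge directions, while minors and connectivity refer to the underlying undirected graph. Define

$$\mathcal N(u)=\{v:\operatorname{dist}(u,v)\le k\},\qquad B(v)=\{u:v\in\mathcal N(u)\}.$$

We call $\mathcal N(u)$ the *region* of target $u$. The set $B(v)$ contains $v$ and is connected. For a set of nodes, $\mathcal N(\cdot)$ and $B(\cdot)$ denote unions.

Node $v$ has a rational value $\alpha_v\ge0$ and a rational requirement $\theta_v>0$. We write $\theta(S)=\sum_{v\in S}\theta_v$, and likewise for other weights. Given a budget $R\ge0$, let

$$L_u(S;\boldsymbol\alpha)=\alpha(\mathcal N(u)\setminus S),\qquad L(S;\boldsymbol\alpha)=\max_uL_u(S;\boldsymbol\alpha),\qquad W_{\rm opt}=\min_{\theta(S)\le R}L(S;\boldsymbol\alpha).$$

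**Exposed sets.** Only nodes in $V_+=\{v:\alpha_v>0\}$ need protection, so we work with the *exposed set* $X=V_+\setminus S$. It is *feasible* if $\theta(X)\ge Q:=\theta(V_+)-R$. Its loads are

$$\ell_u(X)=\alpha(X\cap\mathcal N(u)),\qquad \ell(X)=\max_u\ell_u(X).$$

We extend $\theta$ and $\ell_u$ linearly to fractional vectors. If $Q\le0$, defending $V_+$ is optimal, so we assume $Q>0$. Fix an optimal exposed set $X^*$ and let $a^*=\max_{v\in X^*}\alpha_v$. Then

$$a^*\le\min\{\alpha_{\max},W_{\rm opt}\},\qquad W_{\rm opt}\le na^*. \tag{2}$$

**Network assumption.** Unless stated otherwise, $G$ is $K_h$-minor-free for some $h\ge3$. Let $d\ge1$ be an integer such that every $K_h$-minor-free graph with $m$ vertices has at most $dm$ edges. One can take $d=O(h\sqrt{\log h})$ (Thomason, 1984). Running times omit a polynomial factor in the input length.

## 3 Offline defense within the budget

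### 3.1 Sparse conflicts and thinning

Two distinct nodes *conflict* if some region contains both, that is, if their sets $B(\cdot)$ intersect. Let $\Gamma$ be the conflict graph, and let $\Gamma[v]$ consist of $v$ and its neighbors. Although $\Gamma$ may contain large cliques, it is sparse under any weighting that makes every region light.

The first lemma is a known Voronoi contraction; see Browne & Chang (2026). The VC bound goes back to Chepoi et al. (2007).

**Lemma 3.1 (Pairs form a minor).** *For $Y\subseteq V$, join distinct $y,y'\in Y$ whenever $\mathcal N(u)\cap Y=\{y,y'\}$ for some $u$. The resulting graph is a minor of $G$. In particular, the regions have VC-dimension less than $h$.*

*Proof.* Assign each vertex $z$ that can reach $Y$ to its nearest node $\pi(z)\in Y$, breaking ties by a fixed order. Every vertex on a shortest path from $z$ to $\pi(z)$ has the same assignment, so the classes of $\pi$ are connected.

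Suppose $\mathcal N(u)\cap Y=\{y,y'\}$. If $z$ lies on a shortest path from $u$ to $y$ or to $y'$, then $\operatorname{dist}(u,\pi(z))\le k$, and hence $\pi(z)\in\{y,y'\}$. These two paths connect $y$ to $y'$, so their classes are adjacent. Finally, a shattered set of size $h$ would give a $K_h$ minor. □

The next two lemmas follow the sampling argument of Clarkson & Shor (1989) and its use for packing by Chan & Har-Peled (2012) and Ene et al. (2017).

**Lemma 3.2 (Conflict weight).** *Let $c\in\mathbb R_{\ge0}^V$ and $p>0$ satisfy $c(\mathcal N(u))\le p$ for all $u$. Then*

$$\sum_vc_v\,c(\Gamma[v])\le9dp\,c(V).$$

*Proof.* Put each $v$ in $Y$ independently with probability $q_v=c_v/(2p)$. These probabilities sum to at most $1/2$ in every region. A conflicting pair $v,v'$ is therefore an edge in Lemma 3.1 with probability at least $q_vq_{v'}/2$. The expected number of edges is at most $d\,c(V)/(2p)$. Hence the sum of $c_vc_{v'}$ over unordered conflicting pairs is at most $4dp\,c(V)$. Double this and add $\sum_vc_v^2\le p\,c(V)$. □

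**Lemma 3.3 (Thinning).** *Let $A\subseteq V_+$ have values at most $a$, and let $y\in[0,1]^A$ satisfy $\ell(y)\le p$ with $p>0$. In polynomial time one can find $Y\subseteq A$ with*

$$\theta(Y)\ge\theta(y)/2,\qquad \ell(Y)\le18dp+a.$$

*Proof.* Restrict to the support of $y$ and put $c_v=\alpha_vy_v$. By Lemma 3.2, every nonempty subset contains a node whose neighbors in that subset have $c$-weight at most $9dp$. Repeatedly place such a node last. In the resulting order, the set $P(v)$ of earlier neighbors of $v$ satisfies $c(P(v))\le9dp$. The multilinear function

$$\Phi(\xi)=\sum_v\theta_v\xi_v\Big(1-\frac1{18dp}\sum_{v'\in P(v)}\alpha_{v'}\xi_{v'}\Big)$$

thus has $\Phi(y)\ge\theta(y)/2$. Round one coordinate at a time, without decreasing $\Phi$, to obtain a 0/1 vector $\xi$.

Let $Y$ contain the nodes with $\xi_v=1$ whose bracket is nonnegative. Then $\theta(Y)\ge\Phi(\xi)$. If $v$ is the last node of $Y\cap\mathcal N(u)$, all the others lie in $P(v)$. So $\ell_u(Y)\le18dp+\alpha_v$. □

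### 3.2 Optimization around a center

We decompose the network into pieces that may overlap, in the spirit of the thin overlays of Dvořák (2018). A piece may contain many nodes, provided it fits inside one region.

**Definition 3.4 (Layout).** A *layout of width $w$* consists of:

1. *cells* $(C_i)_{i\in I}$, each a subset of some region;
2. for each target $u$, a set $I_u\subseteq I$ whose cells are pairwise disjoint and cover $\mathcal N(u)$;
3. a tree decomposition on $I$, with bags of size at most $w$, in which each $I_u$ lies in some bag.

The *multiplicity* $\mu(v)\ge1$ is the number of indices $i$ with $v\in C_i$. A list of layouts is *$\delta$-thin* if, for every $v$, the average of $\mu(v)$ over the list is at most $1+\delta$.

**Theorem 3.5 (Thin layouts).** *Let $\delta\in(0,1]$.*

*(a) For fixed $h,k,\delta$, a $\delta$-thin list of layouts of constant width can be computed in polynomial time.*

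*(b) For every $k$, a $\delta$-thin list of layouts of width $O(dh^2\delta^{-3}\log^5n)$ can be computed in time polynomial in $n$, $h$ and $1/\delta$.*

Section 4 proves this theorem. Inside a cell, a short list of candidate sets suffices. Appendix A proves the following lemma.

**Lemma 3.6 (Menus).** *Given $C\subseteq V_+$, $W>0$ and $\eta\in(0,1]$, one can compute in time $n^{\operatorname{poly}(h/\eta)}$ a family $\mathcal M(C)$ of subsets of $C$, including $\varnothing$, with the following property. For every $Y\subseteq C$ with $\alpha(Y)\le W$, some $Y'\in\mathcal M(C)$ satisfies*

$$\theta(Y')\ge\theta(Y),\qquad \ell_u(Y')\le\ell_u(Y)+\eta W\quad\text{for all }u.$$

We now optimize around a given set $F$, called the *center*. Overlap between cells causes an error only at nodes where the center is wrong.

**Lemma 3.7 (Centered optimization).** *Given a layout of width $w$, sets $F\subseteq A\subseteq V_+$, $W>0$ and $\varepsilon\in(0,1]$, one can compute $X\subseteq A$ with $\ell(X)\le(1+\varepsilon)W$ such that*

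$$\theta(X)\ge\theta(X^\circ)-\sum_{v\in F\triangle X^\circ}(\mu(v)-1)\theta_v \tag{3}$$

*for every $X^\circ\subseteq A$ with $\ell(X^\circ)\le W$. The time is $n^{\operatorname{poly}(hw/\varepsilon)}$ times a polynomial in the size of the layout.*

*Proof.* Let $A'=F\cup\{v\in A:\mu(v)=1\}$ and $\eta=\varepsilon/w$. Choose $Y_i\in\mathcal M(C_i\cap A')$ for each $i$, maximizing $\sum_i\theta(Y_i)$ subject to

$$\sum_{i\in I_u}\ell_u(Y_i)\le(1+\varepsilon)W\quad\text{for all }u. \tag{4}$$

Each constraint lies in one bag. Dynamic programming over the tree decomposition therefore solves this problem exactly in the stated time. Let $X$ contain the nodes of $A'$ that are chosen in every cell containing them. Since $X\cap\mathcal N(u)\subseteq\bigcup_{i\in I_u}Y_i$, the load bound follows from (4).

A node $v\in A'$ is chosen at most $\mu(v)-1+\mathbf 1\{v\in X\}$ times, and $\mu=1$ on $A'\setminus F$. Thus

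$$\sum_i\theta(Y_i)\le\theta(X)+\sum_{v\in F}(\mu(v)-1)\theta_v. \tag{5}$$

Each set $X^\circ\cap C_i\cap A'$ has value at most $W$, because $C_i$ lies in a region. Replace these sets by their menu entries from Lemma 3.6. The cells of $I_u$ are disjoint and number at most $w$, so the entries satisfy (4). By optimality,

$$\sum_i\theta(Y_i)\ge\theta(X^\circ)+\sum_{v\in X^\circ\cap F}(\mu(v)-1)\theta_v-\theta(X^\circ\setminus A'). \tag{6}$$

Every node of $X^\circ\setminus A'$ lies outside $F$ and has $\mu(v)\ge2$. Combining (5) and (6) gives (3). □

### 3.3 Approximation and hardness

**Theorem 3.8 (Defense within the budget).** *Let $G$ be $K_h$-minor-free and let $\varepsilon\in(0,1]$. A deterministic algorithm computes $S$ with $\theta(S)\le R$ and*

$$L(S;\boldsymbol\alpha)\le(1+\varepsilon)W_{\rm opt}+\min\{\alpha_{\max},W_{\rm opt}\}.$$

*It runs in polynomial time for fixed $h,k,\varepsilon$. For arbitrary $k$, it can be implemented in time $n^{\operatorname{poly}(h,1/\varepsilon,\log n)}$.*

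**Algorithm 1** Center-and-Repair$(G,k,\boldsymbol\alpha,\boldsymbol\theta,R,\varepsilon)$

1. Set $\gamma=\varepsilon/(18d)$ and $\delta=\gamma/16$. Compute a $\delta$-thin list of layouts.
2. For each positive node value $a$ and each $W=a(1+\varepsilon)^j$ with $0\le j\le\lceil\log_{1+\varepsilon}n\rceil$, let $A=\{v\in V_+:\alpha_v\le a\}$ and do the following.
   - *Center.* Maximize $\theta(x)$ over $x\in[0,1]^A$ with $\ell(x)\le W$. Put $F=\{v:x_v\ge1/2\}$.
   - *Optimize.* Apply Lemma 3.7 to every layout. Let $X_1$ be the output with the largest $\theta(X_1)$.
   - *Repair.* Maximize $\theta(y)$ over $y\in[0,1]^{A\setminus X_1}$ with $\ell(y)\le\gamma W$. Apply Lemma 3.3 to obtain $X_2\subseteq A\setminus X_1$. Record $X_1\cup X_2$.
3. Among the feasible recorded sets, take $X$ of smallest load. Return $V_+\setminus X$.

*Proof.* Theorem 3.5 and Lemma 3.7 give the running times. By (2), some iteration has $a=a^*$ and $W_{\rm opt}\le W\le(1+\varepsilon)W_{\rm opt}$. In this iteration $X^*\subseteq A$. Define

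$$\Delta=\sum_{v\in A\setminus X^*}\theta_vx_v.$$

The indicator of $X^*$ is feasible for the first linear program, so $\theta(x)\ge\theta(X^*)$. Equivalently, $\sum_{v\in X^*}\theta_v(1-x_v)\le\Delta$. On $F\triangle X^*$, the vector $x$ differs from this indicator by at least $1/2$. Therefore $\theta(F\triangle X^*)\le4\Delta$. Averaging (3) over the layouts gives

$$\theta(X_1)\ge\theta(X^*)-4\delta\Delta=\theta(X^*)-\gamma\Delta/4. \tag{7}$$

If $\theta(X_1)\ge\theta(X^*)$, the recorded set is feasible. Otherwise, put $z_v=\max\{x_v,\mathbf 1\{v\in X^*\}\}$. Then $\ell(z)\le2W$ and $\theta(z)=\theta(X^*)+\Delta$. Since every $z_v\le1$,

$$\sum_{v\in A\setminus X_1}\theta_vz_v\ge\theta(X^*)+\Delta-\theta(X_1)\ge\Delta.$$

The restriction of $\gamma z/2$ to $A\setminus X_1$ is feasible for the repair program. Hence $\theta(y)\ge\gamma\Delta/2$, and Lemma 3.3 gives $\theta(X_2)\ge\gamma\Delta/4$. Together with (7), this shows

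$$\theta(X_1\cup X_2)\ge\theta(X^*)\ge Q.$$

In both cases the recorded set is feasible, and

$$\ell(X_1\cup X_2)\le(1+\varepsilon)W+18d\gamma W+a^*\le(1+5\varepsilon)W_{\rm opt}+a^*.$$

Run the algorithm with $\varepsilon/5$ and apply (2). □

**Corollary 3.9 (Two variants).** *On $K_h$-minor-free networks:*

*(a) Within the time bounds of Theorem 3.8, one can compute $S$ with $\theta(S)\le(1+\varepsilon)R$ and $L(S;\boldsymbol\alpha)\le(1+\varepsilon)W_{\rm opt}$.*

*(b) In polynomial time, with $k$ part of the input, one can compute $S$ with $\theta(S)\le R$ and $L(S;\boldsymbol\alpha)\le(36d+3)W_{\rm opt}$.*

*Proof.* For (a), guess $W$ as above and apply Lemma 3.7 to an $\varepsilon$-thin list with $F=A=V_+$. Since $\theta(F\triangle X^*)\le R$, some layout overspends by at most $\varepsilon R$. The load is at most $(1+\varepsilon)^2W_{\rm opt}$. Rescale $\varepsilon$.

For (b), guess $a^*$ and define $A$ as before. Minimize $W=\ell(x)$ over $x\in[0,1]^A$ with $\theta(x)\ge Q$, so that $W\le W_{\rm opt}$. The set $F=\{v:x_v\ge1/2\}$ has load at most $2W$. Apply Lemma 3.3 to $2x$ on $A\setminus F$, with $p=2W$, to obtain $Y$. Then $\theta(F\cup Y)\ge\theta(x)$ and $\ell(F\cup Y)\le(36d+2)W+a^*$. □

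The *approximation threshold* of a graph class is the infimum of the constant ratios achievable on it, within budget, in deterministic polynomial time.

**Theorem 3.10 (Classification).** *Assume P ≠ NP and fix $k\ge1$. The approximation threshold of a minor-closed class is*

- *$1$, if the class omits some planar graph;*
- *$2$, if it contains every planar graph but not every graph;*
- *infinite, if it contains every graph.*

The upper bound of 2 is Theorem 3.8. Appendix B proves the first case and the lower bounds, which adapt known reductions.

## 4 Constructing thin layouts

Both constructions are recursive. A *subproblem* $(U,A)$ has a set $U$ of targets and a set $A$ of unassigned nodes. The root is $(V,V)$. There are two operations.

- A *peel* at a vertex $z$ creates the cell $A\cap\mathcal N(z)$ and removes it from $A$.
- A *split* partitions $U$ into sets $U_j$ and creates children $(U_j,A_j)$ with $A\cap\mathcal N(U_j)\subseteq A_j\subseteq A$.

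As soon as $\mathcal N(u)\cap A=\varnothing$, we remove $u$ from $U$ and let $I_u$ consist of the cells on the current path from the root. These cells are disjoint and cover $\mathcal N(u)$. A subproblem ends when $U$ is empty.

Give each node of the recursion tree the bag of all cells on its root path. This yields a layout whose width is the largest number of peels on a path. Each level has at most $n$ subproblems, since their target sets are disjoint. Cells containing the same node belong to incomparable subproblems, so $\mu(v)\le n$ as well.

### 4.1 Fixed radius

The *Baker game* is played on a graph with a sequence of positive integers $r_1,r_2,\dots$. In round $i$, Destroyer either deletes a vertex or chooses a *layering*, meaning an integer labeling $\lambda$ that changes by at most one along each edge. After a layering, the opponent chooses at most $r_i$ consecutive labels, and only the vertices with those labels remain.

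Dvořák (2020, Corollary 2.9 and Section 2.6) proves the following. For every $h$ and every fixed computable sequence $(r_i)$, there is a constant $D$ such that Destroyer can empty any $K_h$-minor-free graph in $D$ rounds, with moves computable in polynomial time.

*Proof of Theorem 3.5(a).* Let $m_i=2^{i+2}(k+1)\lceil1/\delta\rceil$ and $r_i=m_i+2k$. Choose independent uniform shifts $s_i\in\{0,\dots,m_i-1\}$ for $i\le D$. Each subproblem carries a game position $G'$, initially $G$, with the following invariant: for $u\in U$ and $v\in A\cap\mathcal N(u)$, the graph $G'$ contains a path of length at most $k$ from $u$ to $v$.

If Destroyer deletes $z$, peel at $z$. A path of length at most $k$ through $z$ ends in $\mathcal N(z)$, so the invariant survives.

Suppose Destroyer chooses $\lambda$ in round $i$. Divide the integers into blocks of length $m_i$ with offset $s_i$, and split the targets by the block containing $\lambda(u)$. Child $j$ receives $A_j=A\cap\mathcal N(U_j)$. In its game, the opponent chooses the block extended by $k$ labels on each side. Paths of length at most $k$ from $U_j$ stay within these labels, so the invariant again survives.

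After $D$ rounds $G'$ is empty, so no targets remain. The width is therefore at most $D$.

In a split in round $i$, a node enters at most two children, and it enters two for at most $2k$ values of $s_i$. The positions at the start of this round do not depend on $s_i$. Hence

$$\mathbb E\,\mu(v)\le\prod_{i\le D}(1+2k/m_i)\le e^{\delta/2}\le1+\delta.$$

List the layouts for all of the constantly many choices of shifts. □

### 4.2 Arbitrary radius

Layering gives no useful width bound when $k$ is large. Instead, we peel the heavy regions and then separate the conflict graph. The proof below adapts the method of Plotkin et al. (1994). For stronger separator theorems on intersection graphs of connected sets, see Lee (2017) and Davies et al. (2026).

**Lemma 4.1 (Peeling and separating).** *Let $c$ be a weighting of $A\subseteq V$ with $c(A)=1$ and $c_v\ge1/(2n)$, and let $\zeta\in(0,1]$. In time polynomial in the input length and $1/\zeta$, one can perform $O(dh^2\zeta^{-3}\log n)$ peels and find a set $Z$ of unpeeled nodes with $c(Z)\le3\zeta$. Every component of $\Gamma$ on the unpeeled nodes of $A\setminus Z$ has weight at most $1/2$.*

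*Proof.* Put

$$\Lambda=\lceil\log_{1+\zeta}(2n)\rceil,\qquad \kappa=\frac{\zeta}{h^2(2\Lambda+2)},\qquad p=\frac{\zeta\kappa}{9d}.$$

Peel as long as some region has remaining weight above $p$. This takes at most $1/p$ peels and leaves a set $A_1$. By Lemma 3.2, the set

$$Z_0=\{v\in A_1:c(\Gamma[v]\cap A_1)>\kappa\}$$

has weight at most $\zeta$. Let $A_2=A_1\setminus Z_0$. Call a set *heavy* if its weight exceeds $1/2$. If $\Gamma$ has no heavy component on $A_2$, take $Z=Z_0$.

Otherwise, let $K$ be the heavy component. We maintain a set $Z_1$ and a collection of *branch sets* in $G$, both initially empty. At all times, $Z_2$ denotes the set of $v\in A_2$ for which $B(v)$ meets a current branch set. The invariants are:

1. $K$ is heavy and connected in $\Gamma$.
2. The branch sets are disjoint, connected and pairwise adjacent in $G$, and they avoid $B(K)$.
3. Each branch set lies in $B(T)$ for some $T\subseteq A_2$ with $|T|\le h(2\Lambda+2)$.
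4. Every node of $A_2\setminus K$ that conflicts with a node of $K$ lies in $Z_1\cup Z_2$.

By invariant 2 there are fewer than $h$ branch sets. Invariant 3 then gives $c(Z_2)\le h^2(2\Lambda+2)\kappa=\zeta$.

Call a branch set *visible* if, for some $v\in A_2$, a path inside $B(v)$ leads from $B(K)$ to it and meets no branch set before its last vertex. Each iteration starts by discarding the invisible branch sets. This preserves invariant 4. Indeed, if the connected set $B(v)$ meets both $B(K)$ and a branch set, the first branch set on a path between them is visible.

Next, run breadth-first search in $\Gamma$, restricted to $K$, from any $v_0\in K$.

*Case 1: there are at least $2\Lambda+2$ layers.* Either the first $\Lambda+1$ layers or the last $\Lambda+1$ layers have weight at most $1/2$. Scan those layers from the outer end. Some layer has at most $\zeta$ times the weight scanned before it, since otherwise their total would exceed $(1+\zeta)^\Lambda/(2n)\ge1$. Add that layer to $Z_1$. It cuts off the previously scanned nodes, which have weight at most $1/2$ and so belong to no later $K$. Charging the layer to them shows that $c(Z_1)\le\zeta$ throughout.

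*Case 2: there are at most $2\Lambda+1$ layers.* For each branch set, take a path witnessing its visibility. This path starts in $B(v')$ for some $v'\in K$. Join $v_0$ to $v'$ by a path in $\Gamma$ on at most $2\Lambda+1$ nodes of $K$. Form a new branch set as the union of $B(v_0)$, the sets $B(\cdot)$ of the nodes on these joining paths, and the witnessing paths without their last vertices. It is connected, is disjoint from and adjacent to all other branch sets, and satisfies invariant 3. Now $v_0\in Z_2$.

In both cases, $K\setminus(Z_1\cup Z_2)$ is smaller than $K$. If it has a heavy component, take that component as the new $K$; all four invariants hold. Otherwise, stop with $Z=Z_0\cup Z_1\cup Z_2$. By invariant 4, each remaining component lies either in $K$, where it is not heavy, or in $A_2\setminus K$, which has weight below $1/2$. There are at most $n$ iterations. □

*Proof of Theorem 3.5(b).* Given a probability vector $q$ on $V$, we first build one layout with

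$$\sum_vq_v(\mu(v)-1)\le\delta/4. \tag{8}$$

Let $c_v=q_v+1/n$, $D=\lfloor\log_{4/3}(2n)\rfloor+1$ and $\zeta=\delta/(36D)$. In a subproblem $(U,A)$, apply Lemma 4.1 to $c/c(A)$. Group the resulting components into sets $K_1,K_2$, each of weight at most $2c(A)/3$.

A region is a clique of $\Gamma$, so it meets at most one component. We can therefore split the targets between two children with unassigned sets $K_1\cup Z$ and $K_2\cup Z$. Each child has weight at most $3c(A)/4$. So there are at most $D$ levels, and the width is $O(Ddh^2\zeta^{-3}\log n)$, as claimed.

The total weight of all cells and all current unassigned sets grows by a factor of at most $1+3\zeta$ per level. Since $c(V)=2$,

$$\sum_vc_v(\mu(v)-1)\le2(e^{\delta/12}-1)\le\delta/4.$$

This implies (8), because $c\ge q$ and $\mu\ge1$.

Now use multiplicative weights (see Arora et al., 2012). Start with $g_v=1$ and repeat $M=\lceil4n\ln n/\delta\rceil$ times: build a layout for $q=g/g(V)$, and multiply each $g_v$ by $1+(\mu(v)-1)/n$. By (8), the final total is at most $ne^{M\delta/(4n)}$. Since $1+x\ge2^x$ on $[0,1]$, the average of $\mu(v)-1$ over the $M$ layouts is at most

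$$\frac{n\ln n/M+\delta/4}{\ln2}\le\delta.\qquad\square$$

## 5 Learning with lower confidence bounds

We use the stochastic model of Anonymous (2027). The value vectors $\boldsymbol\alpha^t$ are i.i.d. over $T\ge2$ rounds, with unknown mean $\boldsymbol\alpha$ and known bounds $\alpha_v^t\in[0,b_v]$. The defender commits to $S_t$. The attacker sees $S_t$, but not $\boldsymbol\alpha^t$, and chooses $u_t$. The defender then observes the values on $\mathcal N(u_t)\cup S_t$. In this section, $W_{\rm opt}$ and $\alpha_{\max}$ refer to the mean vector.

The loss is monotone in the values, so optimism needs no normalization. Let $\beta=\ln(2nT^3)$ and fix rational radii $\rho_m\in[\sqrt{\beta/(2m)},\sqrt{\beta/m}]$. A node with $m\ge1$ observations and empirical mean $\hat\alpha_v$ receives the estimate

$$\underline\alpha_v=\max\{0,\hat\alpha_v-b_v\rho_m\}.$$

An unobserved node receives $0$. In each round, the learner plays the defense given by Theorem 3.8 for $\underline{\boldsymbol\alpha}$.

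**Theorem 5.1 (Online loss).** *Let $G$ be $K_h$-minor-free and $H=\max_u|\mathcal N(u)|$. The learner respects the budget in every round. Against every attacker as above,*

$$\mathbb E\sum_{t=1}^TL_{u_t}(S_t;\boldsymbol\alpha^t)\le T\big[(1+\varepsilon)W_{\rm opt}+\min\{\alpha_{\max},W_{\rm opt}\}\big]+(1+4\sqrt\beta)\|\mathbf b\|_2\sqrt{HT}+\frac{\|\mathbf b\|_1}T.$$

*Proof.* We follow the counting argument of Anonymous (2027), with attacked nodes in place of defended ones. Both actions precede the draw of $\boldsymbol\alpha^t$. Hence the expected loss in round $t$ equals $\mathbb E\,L_{u_t}(S_t;\boldsymbol\alpha)$, and the observations of each node form a prefix of an i.i.d. sequence.

Apply Hoeffding's inequality and a union bound over all $v$ and all $m\le T$. With probability at least $1-T^{-2}$, every estimate based on $m\ge1$ observations satisfies

$$0\le\alpha_v-\underline\alpha_v\le2b_v\sqrt{\beta/m}.$$

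The complementary event contributes at most $\|\mathbf b\|_1/T$ to the expected total.

Let $W^+$ be the bracket in the statement. It is nondecreasing in the value vector. On the good event we therefore have $L(S_t;\underline{\boldsymbol\alpha})\le W^+$, and so

$$L_{u_t}(S_t;\boldsymbol\alpha)\le W^++\sum_{v\in\mathcal N(u_t)}(\alpha_v-\underline\alpha_v).$$

Suppose $v$ lies in the attacked region in $J_v$ rounds. Before the $j$th of them it has at least $j-1$ observations. Its errors thus sum to at most $(1+4\sqrt\beta)b_v\sqrt{J_v}$. Since $\sum_vJ_v\le HT$, Cauchy–Schwarz completes the proof. □

**What the guarantee means.** The expected average loss is at most $(2+\varepsilon)W_{\rm opt}+o(1)$. When the attacker best-responds to the means, this also bounds the expected average worst-case loss of the deployed defenses. Appendix B.2 gives the matching computational lower bound.

## 6 Conclusion

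For a fixed attack radius, an efficient defender on a planar or minor-free network can stay within budget and come within $\varepsilon W_{\rm opt}$ plus one node value of the optimum. The resulting factor of 2 is best possible on planar networks unless P = NP, and learning the values does not change it.

These results settle approximability, not practical running time. The exponents are large, and we report no experiments. When the radius is part of the input, we obtain the ratio $2+\varepsilon$ only in quasi-polynomial time. Whether polynomial time suffices in that case is left open.

## A Proof of the menu lemma

We use two standard facts.

- For a probability distribution and a set system of VC-dimension below $h$, some sequence of $s=\operatorname{poly}(h/\eta)$ points estimates the probability of every set within $\eta/4$ (Vapnik & Chervonenkis, 1971).
- For a rational $N\times m$ matrix with entries in $[0,1]$, one can find in deterministic polynomial time signs for the columns that make every signed row sum $O(\sqrt{m\log(2N)})$ in absolute value (Raghavan, 1988).

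Scale the values so that $W=1$. Let $\tau=2^{-j_0}$ with $j_0\ge1$, to be fixed below. Call a node *small* if its value is at most $\tau$, and *large* otherwise. Let $C_0$ and $Y_0$ be the small nodes of $C$ and $Y$.

### A.1 Enumeration

The set $Y$ has at most $1/\tau$ large nodes, and we enumerate all possibilities for them.

Give each $v\in Y_0$ probability $\alpha_v$, and give the remaining probability to a dummy point outside all regions. By Lemma 3.1 and the first fact, some sequence of $s$ points has empirical frequencies $p_u$ with $|p_u-\ell_u(Y_0)|\le\eta/4$ for all $u$. Enumerate all of the at most $(n+1)^s$ sequences. For each one, maximize $\theta(y)$ over $y\in[0,1]^{C_0}$ subject to

$$\sum_v\alpha_vy_v\le1,\qquad \ell_u(y)\le p_u+\eta/4\quad\text{for all }u.$$

For the correct sequence, $Y_0$ is feasible. Hence $\theta(y)\ge\theta(Y_0)$ and $\ell_u(y)\le\ell_u(Y_0)+\eta/2$.

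It remains to round $y$ without decreasing $\theta(y)$, while increasing each load by at most $\eta/2$. The menu then consists of $\varnothing$ and all unions of an enumerated large set with a rounded vector.

### A.2 Rounding

We round one binary digit at a time, as in Lovász et al. (1986). Let $\bar\alpha_v\le\tau$ be the power of two in $[\alpha_v,2\alpha_v)$, and define

$$\sigma_{v,j}=\min\{1,2^{-j}/\bar\alpha_v\}.$$

Take $J=j_0+\lceil\log_2n\rceil$ and round each $y_v$ up to a multiple of $\sigma_{v,J}$. This adds at most $n2^{-J}\le\tau$ to the total value $\sum_v\alpha_vy_v$.

For $j=J,J-1,\dots,j_0+1$, we turn multiples of $\sigma_{v,j}$ into multiples of $\sigma_{v,j-1}$. Call $v$ *active* if $y_v$ must change. For an active node, $\sigma_{v,j}=2^{-j}/\bar\alpha_v\le1/2$, and $y_v$ is an odd multiple of $\sigma_{v,j}$. In particular, $\alpha_vy_v>2^{-j-1}$. As long as the total value is at most 2, there are therefore $m\le2^{j+2}$ active nodes.

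By Lemma 3.1 and the Sauer–Shelah lemma, the regions have at most $(m+1)^{h-1}$ distinct intersections with the active set. Form one row for each intersection and one for the whole active set, with entry $\alpha_v/\bar\alpha_v$ for each member $v$. Choose signs by the second fact, and move each active $y_v$ by $\pm\sigma_{v,j}$ accordingly. If this would decrease $\theta(y)$, reverse all signs.

The vector stays in $[0,1]^{C_0}$. Each load, and the total value, changes by $O(\sqrt{hj}\,2^{-j/2})$. Including the initial rounding, the accumulated change is

$$O\big(\sqrt{h\tau\log(1/\tau)}\big).$$

Choose $1/\tau=\operatorname{poly}(h/\eta)$ so that this is at most $\eta/2$. By induction, the total value then stays below 2. Finally $\sigma_{v,j_0}=1$, so the resulting vector is integral. This proves Lemma 3.6. □

## B Proof of the classification

### B.1 Classes that omit a planar graph

A minor-closed class that omits a planar graph has treewidth at most some constant $t$ (Robertson & Seymour, 1986). Compute a tree decomposition of width at most $t$ (Bodlaender, 1996), and from it a vertex order of elimination width at most $t$. Grohe et al. (2018) show that such an order has the following property. For every $u$, at most $\binom{2k+t}{t}$ vertices $z$ can be reached from $u$ by an undirected path of length at most $2k$ on which $z$ is the smallest vertex.

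Let $C_z=\{v:\min B(v)=z\}$. The nonempty sets $C_z$ partition $V$, and $C_z\subseteq\mathcal N(z)$. Each $B(C_z)$ is connected, being a union of connected sets that contain $z$.

Put $I_u=\{z:u\in B(C_z)\}$. The corresponding cells cover $\mathcal N(u)$. If $u\in B(v)$ with $v\in C_z$, then $B(v)$ contains an undirected path of length at most $2k$ from $u$ to $z$. Hence $|I_u|\le\binom{2k+t}{t}$.

Replace each bag by the union of the sets $I_u$ over its vertices. Because each $B(C_z)$ is connected, this is a tree decomposition on the cells. We obtain a layout of constant width with $\mu\equiv1$. Guess $W$ as in Algorithm 1 and apply Lemma 3.7 with $A=V_+$ and $F=\varnothing$. The output is feasible and has load at most $(1+\varepsilon)^2W_{\rm opt}$. The threshold is therefore 1.

### B.2 Lower bounds

Given an undirected graph $J$ on $N$ vertices and a fixed $q\ge2$, build a network as follows. Keep the vertices of $J$, each with value 1, and remove its edges. For every $q$-clique of $J$, add a hub and join it to the clique's vertices by internally disjoint paths of length $k$. All new nodes have value 0. All requirements are 1, and the budget is $N-p$.

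The positive-value nodes in a hub's region are exactly its clique. Every other region contains at most one such node. Thus $W_{\rm opt}\le1$ if $J$ has an independent set of size $p$. Conversely, a defense within budget with loss below $q$ exposes at least $p$ vertices of $J$ that contain no $q$-clique.

**Planar networks.** Take $q=2$. This is the reduction of Bai et al. (2021) with longer subdivisions, and it preserves planarity. Any ratio below 2 would decide Independent Set on planar graphs, which is NP-hard (Garey et al., 1976). Every proper minor-closed class is $K_h$-minor-free for some $h$, so Theorem 3.8 completes the second case.

**General networks.** We use the clique argument of Chekuri & Khanna (2004). Suppose some ratio below $q$ is achievable, and try every $p$. When $p$ is the independence number of $J$, we obtain at least $p$ vertices containing no $q$-clique. The constructive proof of Ramsey's theorem finds among them an independent set of size $\Omega(p^{1/q})$ in polynomial time. This approximates Independent Set within $O(N^{1-1/q})$, which is NP-hard (Zuckerman, 2007). Since $q$ is arbitrary, Theorem 3.10 follows. □

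**Learning.** Fix $k\ge1$ and $c\in(0,1)$. Suppose a polynomial-time learner has expected cumulative loss at most

$$(2-c)TW_{\rm opt}+\operatorname{poly}(n)\,T^{1-c}$$

on planar networks with values in $[0,1]$. Simulate it on the instances with $q=2$, using deterministic values and a best-responding attacker.

If $J$ has an independent set of size $p$, a polynomial horizon makes the expected average loss at most $2-c/2$. By Markov's inequality, some round then has loss below 2 with probability at least $c/4$. That round exhibits an independent set of size at least $p$. Hence such a learner implies NP = RP.
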